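\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[margin=1.2in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\HH}{\mathbb{H}}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\re}{Re}
\allowdisplaybreaks

\title{Adaptive Partial Bridging of Vaccine Efficacy\\ Across Exposure Levels in a Frailty Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A vaccine tested at one level of pathogen exposure is often used at a higher one. Existing partial bridging methods carry the biomarker-conditional efficacy over to the new population, but in a frailty model this quantity changes with exposure unless protection is all-or-nothing. We instead carry over the distribution of individual susceptibility, which we leave unrestricted in each arm and in each of finitely many biomarker strata. The trial records either infection counts, or first infection times on an exposure scale known up to a constant. Bridging then requires extrapolating a Laplace transform, for which the worst-case rates are very slow. We show that uniformly valid inference can beat these rates when the true distributions have light tails. A single lower confidence bound, valid in finite samples for all susceptibility distributions, concentrates at rate $n^{-\omega/2+o(1)}$ at every nondegenerate law. Here $\omega$ is an explicit harmonic measure determined by the new exposure level and the tails of the \emph{true} distributions. Under a tail condition met by gamma, inverse Gaussian and lognormal frailties, no uniformly valid bound has a better exponent. For bounded susceptibilities $\omega=1$. The proofs rest on a two-constants inequality for the difference of two Laplace transforms that needs a moment bound on only one of them.
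\end{abstract}

\section{Introduction}
An efficacy trial evaluates a vaccine in one population, and decisions must then be made for others. Gilbert and Huang (2016) proposed bridging on the ratio scale, so that the level of pathogen exposure need not be measured. Luedtke and Gilbert (2017) introduced partial bridging to deal with the unknown unvaccinated risk in the new population. For each value $\mu$ of the marginal unvaccinated risk, they report the efficacy under the least favorable allocation of that risk across biomarker strata. Later work has developed estimators for transported relative effects (Wang et al., 2024) and for immunobridging (Zhao et al., 2026).

Partial bridging takes as input a lower bound on the conditional efficacy in the new population, and the natural choice is the conditional efficacy seen in the trial. This choice is least credible when the new population is more heavily exposed. It has long been known that risk ratios depend on exposure, in a way governed by how susceptibility and protection vary between people (Smith et al., 1984; Halloran et al., 1996; Gomes et al., 2014; Fay et al., 2026). Suppose, for example, that susceptibility is exponentially distributed and that the vaccine halves every person's hazard. The efficacy at unvaccinated risk $\mu$ is then $(1-\mu)/(2-\mu)$. It falls from 49\% at $\mu=0.05$ to 33\% at $\mu=0.5$ with no change in biology.

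We therefore bridge the distribution of susceptibility, without giving it a parametric form. The probability of escaping infection at $x$ times the trial's exposure is the Laplace transform of this distribution at $x$, which must be extrapolated when $x>1$. The known rates are discouraging. Brown and Grabovsky (2024) showed that an error $\epsilon$ in a completely monotone function on $[0,1]$ grows in the worst case to about $\epsilon^{(2/\pi)\arcsin(1/x)}$. With $\epsilon=n^{-1/2}$ and $x=5$ this is $n^{-0.064}$. For count data the task is the species problem of Good and Toulmin (1956), whose minimax rate is $n^{-\min\{1/2,1/x\}}$ up to logarithms (Polyanskiy and Wu, 2019). The nonparametric maximum likelihood estimator nearly attains that rate (arXiv:2612.29396).

These results describe the hardest distributions. They do not say how precise a confidence bound can be at the distribution that generated the data if it must also be \emph{honest}, that is, valid uniformly over all distributions. In many nonparametric problems honesty forces the worst-case rate even at well-behaved laws (Low, 1997). Brown and Grabovsky (2024) pose the deterministic form of this question as the local extrapolation problem. They derive optimality conditions and solve it for a single exponential.

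We answer the question for a Poisson frailty model with finitely many biomarker strata, observed through infection counts or through first infection times on a known exposure scale. Under a nondegeneracy condition, we obtain the following results.
\begin{enumerate}
\item One lower confidence bound, with finite-sample coverage and no tuning parameters, concentrates at rate $n^{-\omega/2+o(1)}$. The exponent $\omega$ is explicit. If the true susceptibilities have any exponential moment, it is strictly larger than the worst-case exponent whenever the latter is below one. For exponential susceptibility, a 5\% attack rate and $x=5$, the rate for the risk improves from $n^{-0.064}$ to about $n^{-0.22}$ with infection times, and from $n^{-0.2}$ to $n^{-1/2+o(1)}$ with counts.
\item Under a regularity condition on the tails, no honest bound has a better exponent. When $\omega<1$, this stays true for an analyst who knows the susceptibility distributions to within a factor of two.
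\item For bounded susceptibilities and infection times, we identify the $n^{o(1)}$ factor to leading logarithmic order when there is a density bounded below on an interval. Apart from a boundary case, the exact parametric rate is attainable if and only if susceptibility takes finitely many values in the strata that require extrapolation.
\end{enumerate}

Several ingredients are classical. Harmonic measure governs analytic continuation under an a priori bound (Trefethen, 2020). We use the Markov--Krein theory of extremal measures (Karlin and Studden, 1966) and its link with one-sided approximation (Bojanic and DeVore, 1966). Harris (1959) and Efron and Thisted (1976) applied moment and linear programming bounds to species counts. Optimizing over a confidence band follows Donoho (1988) and Ignatiadis and Wager (2022). The new ingredient is Theorem~\ref{thm:stab}, which needs the a priori bound only for the true distribution, and not for the other members of the confidence set.

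\paragraph{Organization of article.}
Section~\ref{sec:setup} gives the model and the bridging formula. Section~\ref{sec:stab} presents the stability inequality. Section~\ref{sec:est} constructs the confidence bound and establishes its optimality. Section~\ref{sec:num} tabulates the exponents, and Section~\ref{sec:disc} discusses limitations. Proofs are in Appendix~\ref{app:proofs}. Appendix~\ref{app:ext} treats infection times when the time profile of exposure is unknown.

\section{Problem setup}\label{sec:setup}
\subsection{Notation and bridging assumptions}
For a finite signed measure $H$ on $[0,\infty)$, write $L_H(t)\triangleq\int e^{-tz}\,dH(z)$. Let $\delta_z$ denote the point mass at $z$. Primes mark alternative distributions, and dots denote derivatives.

A baseline biomarker $W$ takes $K<\infty$ values, with probabilities $\pi_w$ in the new population $\star$. Each person has an unobserved susceptibility $Z(a)\ge0$ under placebo ($a=0$) and under vaccine ($a=1$). Persistent individual differences in contact rates are part of $Z(a)$. We make the following assumptions.
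\begin{enumerate}[label=B\arabic*),ref=B\arabic*,series=bridge]
\item\label{B1} Given $Z(a)=z$, infections occur as a Poisson process with rate $z$ per unit of cumulative exposure. Exposure is common to both arms within a stratum of a population.
\item\label{B2} The law $G_{a,w}$ of $Z(a)$ given $W=w$ is the same in the trial and in population $\star$.
\end{enumerate}
The risk of at least one infection after exposure $x$ is thus
\[
F_{a,w}(x)\triangleq 1-L_{G_{a,w}}(x).
\]
In each stratum we choose units so that the trial's total exposure is $1$. The exposure $x_w$ of stratum $w$ in population $\star$ is unknown. As in Luedtke and Gilbert (2017), the user bounds the conditional unvaccinated risk.
\begin{enumerate}[resume*=bridge]
\item\label{B3} $\lambda_w\le F_{0,w}(x_w)\le\upsilon_w$ for known constants $0<\lambda_w<\upsilon_w<1$.
\end{enumerate}
Let $\cP\triangleq(\pi,(G_{a,w}))$, and let $\cM$ be the set of all such collections. The model $\cM$ imposes no moment, support or smoothness condition, and no relation between the arms.

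We observe $n_\star$ i.i.d.\ draws of $W$ from population $\star$. Independently, a randomized trial supplies $n_{a,w}$ i.i.d.\ outcomes $Y$ in each arm and stratum. All sample sizes are deterministic and lie between $n$ and a fixed multiple of $n$. We consider two designs.
\begin{description}
\item[Time design.] $Y$ is the cumulative exposure at first infection, censored at $1$. This requires the time profile of exposure to be known up to a constant, as when the force of infection is constant or is tracked by surveillance with a constant, unknown reporting rate.
\item[Count design.] $Y$ is the number of infections during follow-up, which is Poisson with mean $Z(a)$. No knowledge of the time profile is needed.
\end{description}
Let $P_G$ be the law of $Y$ when susceptibility has law $G$, and let $S_G(y)\triangleq P_G(Y\ge y)$. In the time design $S_G=L_G$ on $[0,1]$.

\subsection{Partial bridging formula}
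For $\mu\in(0,1)$, let $\cX_\mu(\cP)$ be the set of $x\in[0,\infty)^K$ that satisfy \ref{B3} and $\sum_w\pi_wF_{0,w}(x_w)=\mu$. Define
\[
V(x)\triangleq\sum_w\pi_wF_{1,w}(x_w),\qquad
\Phi_\mu(\cP)\triangleq1-\frac1\mu\sup_{x\in\cX_\mu(\cP)}V(x),
\]
with $\sup\emptyset=-\infty$. We write $\phi_\mu$ for the value at the true $\cP$. Our rate results use a nondegeneracy condition on the truth. Coverage will not require it.
\begin{enumerate}[label=C\arabic*),ref=C\arabic*,series=reg]
\item\label{C1} $\sum_w\pi_w\lambda_w<\mu<\sum_w\pi_w\upsilon_w$. For each $w$, $\pi_w>0$, $G_{0,w}(\{0\})<1-\upsilon_w$ and $G_{1,w}\ne\delta_0$.
\end{enumerate}

\begin{lemma}\label{lem:lb}
Suppose that \ref{B1}--\ref{B3} and \ref{C1} hold and that the marginal unvaccinated risk in population $\star$ is $\mu$.
\begin{enumerate}[label=(\alph*)]
\item The marginal efficacy in population $\star$ is at least $\phi_\mu$, and this bound is attainable.
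\item The conditional efficacy $1-F_{1,w}(x)/F_{0,w}(x)$ equals a constant $v_w$ for all $x>0$ if and only if $G_{1,w}=v_w\delta_0+(1-v_w)G_{0,w}$. If this holds for every $w$, then
\[
\phi_\mu=\min\Big\{\mu^{-1}\sum_w\pi_wf_wv_w:\ \lambda_w\le f_w\le\upsilon_w,\ \sum_w\pi_wf_w=\mu\Big\}.
\]
\end{enumerate}
\end{lemma}
The last display is the bound of Luedtke and Gilbert (2017) with known risk limits. Our parameter therefore agrees with theirs for all-or-nothing vaccines.

\section{Stability of the risk curves}\label{sec:stab}
We first ask how well the law of $Y$ determines $L_G(x)$. We measure the distance between survival functions by
\[
d(S,S')\triangleq
\begin{cases}
\sup_y|S(y)-S'(y)|&\text{in the time design,}\\
\sup_y|\sqrt{S(y)}-\sqrt{S'(y)}|&\text{in the count design.}
\end{cases}
\]
Let $\chi(G',G)$ be the square root of the chi-squared divergence of $P_{G'}$ from $P_G$. By Cauchy--Schwarz, $d(S_G,S_{G'})\le\chi(G',G)$ in both designs.

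The tail of $G$ is summarized by
\[
b(G)\triangleq\sup\{b\ge0:L_G(-b)<\infty\}\in[0,\infty].
\]
We say that $G$ has a \emph{regular tail} if, for every $b>b(G)$, there is a $z_0\geq0$ such that $dG(z)\ge e^{-bz}dz$ on $(z_0,\infty)$. Gamma, inverse Gaussian, lognormal and Pareto laws have regular tails, with or without an added atom at zero.

We now define the exponent. Set $\omega_b(x)\triangleq1$ if $x\le1$ or $b=\infty$. Otherwise, in the time design, let
\begin{equation}\label{eq:omT}
\omega_b(x)\triangleq\frac{\int_x^\infty q_b(t)\,dt}{\int_1^\infty q_b(t)\,dt},\qquad
q_b(t)\triangleq\{t(t-1)(t+2b)(t+2b+1)\}^{-1/2}.
\end{equation}
In the count design, let
\begin{equation}\label{eq:omC}
\omega_b(x)\triangleq\min\left\{1,\ \frac{1}{\log(\sqrt b+\sqrt{1+b})}\,\log\frac{x+b+\sqrt{b(1+b)}}{x+b-\sqrt{b(1+b)}}\right\},
\end{equation}
defined by continuity at $b=0$. This equals one exactly when $x\le1+\sqrt{1+b}$.

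Both exponents are harmonic measures in the half-plane $\HH_b\triangleq\{t\in\mathbb C:\re t>-b\}$. The first is that of the segment $[0,1]$, and the second is that of the disc $|t-1|\le\sqrt{1+b}$. They are continuous in $(b,x)$, are nonincreasing in $x$, and tend to one as $b\to\infty$. By the maximum principle they increase strictly with $b$ while below one. At $b=0$ they reduce to the known worst-case exponents $(2/\pi)\arcsin(1/x)$ and $\min\{1,2/x\}$.

\begin{theorem}\label{thm:stab}
Fix either design, and let $G$ be a probability measure on $[0,\infty)$.
\begin{enumerate}[label=(\alph*)]
\item Suppose that $L_G(-b)\le M<\infty$ for some $b\in[0,\infty)$. There is a constant $C$, depending only on $b$ and $M$, such that \emph{every} probability measure $G'$ on $[0,\infty)$ with $d(S_G,S_{G'})\le\epsilon\in(0,1)$ satisfies
\[
|L_{G'}(x)-L_G(x)|\le C\log^2(e/\epsilon)\,\epsilon^{\omega_b(x)}\qquad\text{for all }x\ge0.
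\]
\item Suppose that $G$ has a regular tail and that $\omega_{b(G)}(x)<1$. For each $\delta>0$, either sign, and all small $\epsilon$, there is a probability measure $G'$ with $G/2\le G'\le2G$, $G'(\{0\})=G(\{0\})$, $\chi(G',G)\le\epsilon$, and
\[
\pm\{L_{G'}(x)-L_G(x)\}\ge\epsilon^{\omega_{b(G)}(x)+\delta}.
\]
\end{enumerate}
\end{theorem}

\paragraph{Intuition for the inequality.}
If $G'$ also had a bounded exponential moment, then $L_{G'}-L_G$ would be bounded and analytic on $\HH_b$, and the two-constants theorem would apply. But a confidence set contains laws with arbitrarily heavy tails, whose transforms do not extend past the imaginary axis.

Two observations remove this obstacle. First, suppose that the two transforms agree exactly at finitely many points. The measure that minimizes the exponential moment under these constraints also gives an extreme value of the transform at $x$. That value is a minimum or a maximum according to the parity of the number of constraints. So the most troublesome competitor has an exponential moment no larger than that of the truth. Second, approximate agreement can be made exact by adding a positive measure with a controlled exponential moment to each of $G$ and $G'$.

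\begin{remark}
For laws with a regular tail, Theorem~\ref{thm:stab} gives the exponent in the uniform-norm version of the local problem of Brown and Grabovsky (2024). It also applies to point estimation. Since $d$ is at most a constant times the Hellinger distance, any fitted mixture with Hellinger error $n^{-1/2+o(1)}$ estimates $L_G(x)$ with error at most $n^{-\omega_{b(G)}(x)/2+o(1)}$.
\end{remark}

\begin{remark}
Suppose that only binary outcomes are available, from $m$ trials at known, distinct exposures $t_1,\dots,t_m\in(0,1]$. Lemma~\ref{lem:exact}, with an extra node at zero, shows that every $G'$ with the same risks in these trials satisfies
\[
|L_{G'}(x)-L_G(x)|\le2L_G(-b)\prod_{j=1}^m\frac{x-t_j}{x+t_j+2b}\qquad(x>1,\ b>0).
\]
If $b(G)>0$, the identification region therefore shrinks geometrically in the number of trials.
\end{remark}

\section{Estimation}\label{sec:est}
\subsection{Constructing a lower confidence bound}
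Fix $\alpha\in(0,1)$. Let $\widehat S_{a,w}$ and $\widehat\pi_w$ be the empirical survival functions and proportions.
\begin{enumerate}
\item Put $\epsilon_0(m)\triangleq\{\log(6K/\alpha)/(2m)\}^{1/2}$. Let $\epsilon_1(m)\triangleq\epsilon_0(m)$ in the time design and $\epsilon_1(m)\triangleq\{\log(6Km/\alpha)/m\}^{1/2}$ in the count design.
\item Let $\cC_n$ be the set of $\cP'\in\cM$ such that, for all $a$ and $w$,
\[
|\pi_w'-\widehat\pi_w|\le\epsilon_0(n_\star),\qquad d(S_{G'_{a,w}},\widehat S_{a,w})\le\epsilon_1(n_{a,w}).
\]
\item Report $\widehat\phi_\mu\triangleq\inf_{\cP'\in\cC_n}\Phi_\mu(\cP')$, where $\inf\emptyset=+\infty$.
\end{enumerate}
The constraints are linear in each $G'_{a,w}$, so the range of each $F'_{a,w}(x)$ over $\cC_n$ is given by a pair of linear programs over measures. The procedure uses no information about the tails.

\subsection{Rate of convergence and optimality}
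Under \ref{C1}, the maximizers of $V$ over $\cX_\mu(\cP)$ form a nonempty compact set. Let $\bar x_w$ be the largest value of $x_w$ on this set, and define
\begin{equation}\label{eq:omstar}
\omega^*\triangleq\min_{a,w}\ \omega_{b(G_{a,w})}(\bar x_w).
\end{equation}
For optimality we need one more condition.
\begin{enumerate}[resume*=reg]
\item\label{C2} Either $\omega^*=1$, or the minimum in (\ref{eq:omstar}) is attained at a pair $(a,w)$ for which $G_{a,w}$ has a regular tail.
\end{enumerate}
Call a sequence of lower bounds $\widetilde\phi$ \emph{honest} if
\[
\liminf_{n\to\infty}\ \inf_{\cP'\in\cM}\Pr\nolimits_{\cP'}\{\widetilde\phi\le\Phi_\mu(\cP')\}\ge1-\alpha.
\]

\begin{theorem}\label{thm:main}
Fix either design.
\begin{enumerate}[label=(\alph*)]
\item For every $n$ and every $\cP\in\cM$, $\Pr_\cP\{\widehat\phi_\mu\le\phi_\mu\text{ for all }\mu\}\ge1-\alpha$.
\item If \ref{C1} holds, then for each $\delta>0$ and all sufficiently large $n$,
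\begin{equation}\label{eq:upper}
\Pr\nolimits_\cP\{0\le\phi_\mu-\widehat\phi_\mu\le r_n\}\ge1-\alpha
\end{equation}
with $r_n=n^{-\omega^*/2+\delta}$.
\item If \ref{C1} and \ref{C2} hold, then for each $\delta>0$ every honest $\widetilde\phi$ satisfies
\begin{equation}\label{eq:lower}
\liminf_{n\to\infty}\Pr\nolimits_\cP\{\phi_\mu-\widetilde\phi\ge r_n\}\ge1-\alpha
\end{equation}
with $r_n=n^{-\omega^*/2-\delta}$. When $\omega^*<1$, this holds even if honesty is required only over those $\cP'$ with $\pi'=\pi$ and $G_{a,w}/2\le G'_{a,w}\le2G_{a,w}$ for all $a,w$.
\end{enumerate}
\end{theorem}
Part (c) concerns performance at the fixed law $\cP$, so it also covers procedures designed for that particular law. A bound that assumes nothing about the susceptibility distributions thus has the same exponent as the best honest bound tailored to them.

\subsection{Bounded susceptibilities}
Susceptibility is bounded when, for instance, it is a per-contact infection probability times a bounded contact rate. Then $\omega^*=1$ at every fixed exposure level. The next result describes the remaining gap from the parametric rate.

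\begin{theorem}\label{thm:bdd}
In the time design, suppose that \ref{C1} holds and that every $G_{a,w}$ has bounded support.
\begin{enumerate}[label=(\alph*)]
\item Suppose that $\bar x\triangleq\max_w\bar x_w>1$. Put
\[
\kappa^*\triangleq\tfrac12\arcosh(2\bar x-1),\qquad r_n(\kappa)\triangleq n^{-1/2}\exp\Big(\kappa\,\frac{\log n}{\log\log n}\Big).
\]
For each $\delta>0$, (\ref{eq:upper}) holds for large $n$ with $r_n=r_n(\kappa^*+\delta)$. If some $G_{a,w}$ with $\bar x_w=\bar x$ dominates a positive multiple of Lebesgue measure on an interval, then every honest bound satisfies (\ref{eq:lower}) with $r_n=r_n(\kappa^*-\delta)$.
\item Suppose that no $\bar x_w$ equals $1$. If $G_{0,w}$ and $G_{1,w}$ have finite support whenever $\bar x_w>1$, then (\ref{eq:upper}) holds for large $n$ with $r_n=Cn^{-1/2}$ for some $C$. Otherwise every honest bound satisfies (\ref{eq:lower}) with $r_n=Cn^{-1/2}$ for every $C$.
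\end{enumerate}
\end{theorem}
Finite support covers the classical leaky and all-or-nothing models with a homogeneous placebo arm, and combinations of the two.

\section{Numerical illustration}\label{sec:num}
Consider one stratum in which $Z(0)$ is exponential with rate $b$ and $Z(1)\le Z(0)$. The placebo attack rate in the trial is $1/(1+b)$, and $\omega^*=\omega_b(x)$, where $x$ is the exposure at which the unvaccinated risk equals $\mu$. Table~\ref{tab} evaluates (\ref{eq:omT}) and (\ref{eq:omC}).

\begin{table}[ht]
\centering
\begin{tabular}{lcccccc}
\toprule
&\multicolumn{3}{c}{Time design}&\multicolumn{3}{c}{Count design}\\
\cmidrule(lr){2-4}\cmidrule(lr){5-7}
&$x=2$&$x=5$&$x=10$&$x=2$&$x=5$&$x=10$\\
\midrule
Worst case ($b=0$)&0.33&0.13&0.06&1&0.40&0.20\\
Attack rate 50\% ($b=1$)&0.44&0.20&0.11&1&0.55&0.29\\
Attack rate 20\% ($b=4$)&0.55&0.31&0.19&1&0.76&0.46\\
Attack rate 5\% ($b=19$)&0.66&0.45&0.32&1&1&0.75\\
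\bottomrule
\end{tabular}
\caption{The exponent $\omega_b(x)$. The confidence bound concentrates at rate $n^{-\omega_b(x)/2+o(1)}$.}\label{tab}
\end{table}

The gain over the worst case is largest at the low attack rates typical of efficacy trials. The table also shows the value of continuing follow-up after a first infection. The entries are asymptotic exponents, and we have not studied finite-sample precision.

\section{Discussion}\label{sec:disc}
Within a frailty model, we have replaced the assumption that conditional efficacy carries over to a new population by the assumption that susceptibility does. The resulting extrapolation problem is severely ill-posed. Even so, when the tails are regular, protecting coverage against every susceptibility distribution costs nothing in the exponent of the rate.

The structural assumptions remain substantive. Assumption~\ref{B1} excludes waning and indirect effects. In the count design it also excludes immunity acquired from infection. Assumption~\ref{B2} requires relative differences in contact rates within a stratum to be the same in both populations. In the time design, some knowledge of the exposure profile or some restriction on susceptibility is unavoidable, as Appendix~\ref{app:ext} shows.

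Two questions are left open. Theorem~\ref{thm:main}(b) holds for irregular tails, such as those of unbounded discrete laws, but we have not shown that it is sharp there. We have also not treated the allocation of exposure over a continuous biomarker.

\section*{References}
{\small
\begin{description}[leftmargin=1.5em,itemsep=0pt,font=\normalfont]
\item[] Bojanic, R. and DeVore, R. (1966). On polynomials of best one sided approximation. \emph{Enseign. Math.} 12, 139--164.
\item[] Brown, H. J. and Grabovsky, Y. (2024). On feasibility of extrapolation of completely monotone functions. arXiv:2401.15178.
\item[] Donoho, D. L. (1988). One-sided inference about functionals of a density. \emph{Ann. Statist.} 16, 1390--1420.
\item[] Efron, B. and Thisted, R. (1976). Estimating the number of unseen species: How many words did Shakespeare know? \emph{Biometrika} 63, 435--447.
\item[] Fay, M. P., Follmann, D., Swihart, B. J. and Dang, L. E. (2026). Vaccine efficacy estimands implied by common estimators used in individual randomized field trials. arXiv:2601.18587.
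\item[] Gilbert, P. B. and Huang, Y. (2016). Predicting overall vaccine efficacy in a new setting by re-calibrating baseline covariate and intermediate response endpoint effect modifiers of type-specific vaccine efficacy. \emph{Epidemiol. Methods} 5, 93--112.
\item[] Gomes, M. G. M. et al. (2014). A missing dimension in measures of vaccination impacts. \emph{PLoS Pathog.} 10, e1003849.
\item[] Good, I. J. and Toulmin, G. H. (1956). The number of new species, and the increase in population coverage, when a sample is increased. \emph{Biometrika} 43, 45--63.
\item[] Halloran, M. E., Longini, I. M. and Struchiner, C. J. (1996). Estimability and interpretation of vaccine efficacy using frailty mixing models. \emph{Am. J. Epidemiol.} 144, 83--97.
\item[] Harris, B. (1959). Determining bounds on integrals with applications to cataloging problems. \emph{Ann. Math. Statist.} 30, 521--548.
\item[] Ignatiadis, N. and Wager, S. (2022). Confidence intervals for nonparametric empirical Bayes analysis. \emph{J. Amer. Statist. Assoc.} 117, 1149--1166.
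\item[] Karlin, S. and Studden, W. J. (1966). \emph{Tchebycheff Systems}. Interscience.
\item[] Local statistical adaptation of the nonparametric maximum likelihood estimator in mixture models (2026). arXiv:2612.29396.
\item[] Low, M. G. (1997). On nonparametric confidence intervals. \emph{Ann. Statist.} 25, 2547--2554.
\item[] Luedtke, A. R. and Gilbert, P. B. (2017). Partial bridging of vaccine efficacy to new populations. arXiv:1701.06739.
\item[] Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.} 18, 1269--1283.
\item[] Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
\item[] Ransford, T. (1995). \emph{Potential Theory in the Complex Plane}. Cambridge University Press.
\item[] Smith, P. G., Rodrigues, L. C. and Fine, P. E. M. (1984). Assessment of the protective efficacy of vaccines against common diseases using case-control and cohort studies. \emph{Int. J. Epidemiol.} 13, 87--93.
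\item[] Trefethen, L. N. (2020). Quantifying the ill-conditioning of analytic continuation. \emph{BIT} 60, 901--915.
\item[] van der Vaart, A. (1991). On differentiable functionals. \emph{Ann. Statist.} 19, 178--204.
\item[] Wang, G., Levis, A., Steingrimsson, J. and Dahabreh, I. (2024). Causal inference under transportability assumptions for conditional relative effect measures. arXiv:2402.02702.
\item[] Zhao, P., Gilbert, P. B., Dukes, O. and Zhang, B. (2026). Efficient estimation of cumulative incidence curves via data fusion with surrogates: application to integrated analysis of vaccine trial and immunobridging data. arXiv:2604.13265.
\end{description}}

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{theorem}{0}
\renewcommand{\thetheorem}{A.\arabic{theorem}}

\section*{Appendix}
\section{Proofs}\label{app:proofs}
Throughout, $D\triangleq L_{G'}-L_G$, $\ell\triangleq\log(e/\epsilon)$, and $T_N$ is the Chebyshev polynomial of degree $N$. The positive constants $c$ and $C$ may change from line to line. For $b>0$ and $s\ge0$, let
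\[
\rho(t,s)\triangleq\frac{t-s}{t+s+2b}.
\]
The map $t\mapsto\rho(t,s)$ takes $\HH_b$ conformally onto the unit disc and vanishes at $s$.

\subsection{Proof of the bridging formula (Lemma~\ref{lem:lb})}
Under \ref{C1}, each $F_{0,w}$ is continuous and strictly increasing, and its range contains $[\lambda_w,\upsilon_w]$. Hence $\cX_\mu(\cP)$ is nonempty and compact. The exposure vector $x$ of population $\star$ lies in this set, and the marginal efficacy is $1-V(x)/\mu$. Conversely, every $x\in\cX_\mu(\cP)$ defines a population that satisfies the assumptions and gives the same law of the data. This proves (a).

For (b), $F_{1,w}=(1-v_w)F_{0,w}$ is equivalent to $L_{G_{1,w}}=v_w+(1-v_w)L_{G_{0,w}}$, and a Laplace transform determines its measure. Substituting $f_w=F_{0,w}(x_w)$ gives the formula. \qed

\subsection{Lemmas used to prove Theorem~\ref{thm:stab}}
For real nodes $t_1,\dots,t_N$, possibly repeated, let $\cV$ be the $N$-dimensional span of the functions $z^ke^{-t_jz}$, where $k$ is less than the multiplicity of $t_j$. By Rolle's theorem and induction, a nonzero member of $\cV$ has at most $N-1$ real zeros, counted with multiplicity. Hermite interpolation with $N$ conditions is therefore uniquely solvable in $\cV$.

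\begin{lemma}\label{lem:herm}
Let $x>\max_jt_j$. Let $\cZ\subset[0,\infty)$ be a finite set with $m$ positive points, where $2m+\mathbf 1\{0\in\cZ\}\le N$. There is a $v\in\cV$ such that $v(z)=e^{-xz}$ on $\cZ$ and $(-1)^N\{e^{-xz}-v(z)\}\ge0$ on $[0,\infty)$. For fixed nodes and fixed $\cZ$, the coefficients of $v$ are bounded for $x$ in bounded sets.
\end{lemma}
\begin{proof}
Let $v$ interpolate $e^{-xz}$ with multiplicity two at each positive point of $\cZ$ and with multiplicity $N-2m$ at zero. The difference $e^{-xz}-v(z)$ is a nonzero member of the space with nodes $t_1,\dots,t_N,x$. It therefore has no further real zeros, and these multiplicities are exact. It is positive as $z\to-\infty$, so its sign on $(0,\infty)\setminus\cZ$ is $(-1)^{N-2m}$. The coefficients of $v$ solve a fixed nonsingular linear system whose right side is continuous in $x\in\mathbb R$.
\end{proof}

\begin{lemma}\label{lem:exact}
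Let $b>0$ and $t_1,\dots,t_N\ge0$, where $N\geq1$ and zero occurs at most once. Let $H$ and $H'$ be finite positive measures on $[0,\infty)$ with $L_H(-b)<\infty$. Suppose that $L_{H'}-L_H$ vanishes at the nodes, counted with multiplicity. Then, for $x>\max_jt_j$,
\[
|L_{H'}(x)-L_H(x)|\le2L_H(-b)\prod_{j=2}^N\rho(x,t_j).
\]
\end{lemma}
\begin{proof}
We show that, for any number $N\geq 0$ of such nodes,
\begin{equation}\label{eq:oneside}
(-1)^N\{L_{H'}(x)-L_H(x)\}\ge-2L_H(-b)\prod_{j=1}^N\rho(x,t_j).
\end{equation}
Applying this with and without $t_1$ gives the lemma, because $0<\rho(x,t_1)<1$. For $N=0$, (\ref{eq:oneside}) follows from $L_H(x)\le L_H(-b)$. Let $N\ge1$. We may assume that $H$ has full support, by adding $\tau e^{-2bz}dz$ to both measures and letting $\tau\downarrow0$ at the end. The members of $\cV$ are bounded on $[0,\infty)$ and have the same integrals under $H$ and $H'$.

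Choose $p\in\cV$ to maximize $\int p\,dH$ subject to $p(z)\le e^{bz}$ on $[0,\infty)$. A maximizer exists, since we are minimizing the $L^1(H)$ distance from $e^{bz}$ to a nonempty closed subset of a finite-dimensional normed space. Let $\cZ\triangleq\{z\ge0:p(z)=e^{bz}\}$. The function $e^{bz}-p(z)$ has at most $N$ real zeros, and each positive point of $\cZ$ is at least a double zero. So $\cZ$ satisfies the hypothesis of Lemma~\ref{lem:herm}.

Suppose that $v\in\cV$ is negative on $\cZ$. Then $v\le0$ near $\cZ$. Elsewhere $e^{bz}-p(z)$ is bounded away from zero and $v$ is bounded. Hence $p+sv$ is feasible for small $s>0$, which forces $\int v\,dH\le0$. Subtracting small multiples of $e^{-t_1z}$ extends this conclusion to every $v\in\cV$ that is nonpositive on $\cZ$. By Farkas' lemma, there is a positive measure $H^*$ on $\cZ$ with $\int v\,dH^*=\int v\,dH$ for all $v\in\cV$. It satisfies
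\[
L_{H^*}(-b)=\int p\,dH^*=\int p\,dH\le L_H(-b).
\]
Thus $L_{H^*}-L_H$ is analytic on $\HH_b$, is bounded there by $2L_H(-b)$, and vanishes at the nodes. Repeated use of the Schwarz lemma gives
\[
|L_{H^*}(x)-L_H(x)|\le2L_H(-b)\prod_{j=1}^N\rho(x,t_j).
\]
Finally, take $v$ from Lemma~\ref{lem:herm}. Then $\int v\,dH'=\int v\,dH^*=L_{H^*}(x)$, so
\[
(-1)^N\{L_{H'}(x)-L_{H^*}(x)\}=(-1)^N\int\{e^{-xz}-v(z)\}\,dH'(z)\ge0.
\]
The last two displays give (\ref{eq:oneside}).
\end{proof}

For a real signed measure $\sigma$, write $\|\sigma\|_b\triangleq\int e^{bz}\,d|\sigma|(z)$. Suppose that $L_G(-b)\le M$, that $\|\sigma\|_b<\infty$, and that $D-L_\sigma$ vanishes at the nodes. Applying Lemma~\ref{lem:exact} to $H=G+\sigma^+$ and $H'=G'+\sigma^-$ gives
\begin{equation}\label{eq:transfer}
|D(x)|\le|L_\sigma(x)|+2(M+\|\sigma\|_b)\prod_{j=2}^N\rho(x,t_j).
\end{equation}
We will build $\sigma$ from the following pieces.

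\begin{lemma}\label{lem:rat}
Let $b>0$ and $s_1,\dots,s_m\in[0,1]$. The function $R(t)\triangleq\{1-\rho(t,s_m)\}\prod_{i<m}\rho(t,s_i)$ equals $L_\sigma(t)$ for a real signed measure with $\|\sigma\|_b\le4\{m(1+1/b)\}^{1/2}$.
\end{lemma}
\begin{proof}
The function $R$ is real rational, vanishes at infinity, and has its poles in $(-\infty,-2b]$. By partial fractions, $R=L_\sigma$ with $d\sigma=e^{-bz}h(z)\,dz$ and $h$ exponentially decaying. The Fourier transform of $h$ is $y\mapsto R(-b+iy)$. Put $u\triangleq s_m+b$. On the line $t=-b+iy$ we have $|R|^2=4u^2/(y^2+u^2)$, and each of the $m$ factors has logarithmic derivative of modulus at most $2/b$. Plancherel's theorem gives $\|h\|_2^2=2u$ and $\|zh\|_2\le k\|h\|_2$, where $k\triangleq2m/b$. By Cauchy--Schwarz,
\[
\|h\|_1^2\le\int_0^\infty\frac{dz}{k^2+z^2}\int_0^\infty(k^2+z^2)h(z)^2\,dz\le\pi k\|h\|_2^2\le4\pi m(1+1/b).\qedhere
\]
\end{proof}

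\begin{lemma}\label{lem:conf}
Let $\omega_b$ be given by (\ref{eq:omT}), and let $x>1$.
\begin{enumerate}[label=(\alph*)]
\item Let $b\ge0$. If $f$ is analytic with $|f|\le1$ on $\HH_b$ and $|f|\le\eta\le1$ on $(0,1]$, then $|f(x)|\le\eta^{\omega_b(x)}$.
\item Let $b>0$. There are a $\gamma>0$ and analytic functions $\psi_N$ on $\HH_b$, real on the real axis, such that $|\psi_N|\le1$, $\psi_N(x)\ge\frac12e^{-N\gamma\omega_b(x)}$, and $|\psi_N|+|\dot\psi_N|\le CN^2e^{-N\gamma}$ on $[0,1]$.
\item $1-\omega_b(x)\le\arcosh(2x-1)/\log(2b+2)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $b>0$. The Schwarz--Christoffel map $\xi(t)\triangleq\int_1^tq_b(s)\,ds$ takes the upper half-plane onto a rectangle. Its four prevertices are symmetric about $\re t=-b$. It therefore takes the upper half of $\HH_b$ onto a rectangle $(0,A)\times(0,\tilde A)$, where $A=\int_1^\infty q_b$. The sets $[1,\infty)$, $[0,1]$, $[-b,0]$ and $\{\re t=-b\}$ go to the bottom, left, top and right sides, respectively.

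By reflection, $1-\re\xi/A$ extends to a bounded harmonic function on $\HH_b\setminus[0,1]$ that equals one on $[0,1]$ and zero on $\re t=-b$. Its value at $x$ is $\omega_b(x)$. For $b=0$ the same role is played by $(2/\pi)\re\arcsin(1/t)$. Part (a) is now the two-constants theorem (Ransford, 1995), that is, the maximum principle applied to $\log|f|$ minus $\log\eta$ times this harmonic function.

For (b), the function $J\triangleq\cosh(\pi\xi/\tilde A)$ is continuous up to $(-b,\infty)$ and real there. By Schwarz reflection it is analytic on $\HH_b$, and it maps $[0,1]$ onto $[-1,1]$. Put $\gamma\triangleq\pi A/\tilde A$ and
\[
\psi_N\triangleq e^{-N\gamma}T_N(J)=e^{-N\gamma}\cosh(N\pi\xi/\tilde A).
\]
The claims follow from $0\le\re\xi\le A$, from $\xi(x)=A\{1-\omega_b(x)\}$, and from the bounds $|T_N|\le1$ and $|\dot T_N|\le N^2$ on $[-1,1]$.

For (c), note that for $t>1$,
\[
\frac1{t(t+2b+1)}\le q_b(t)\le\frac1{(1+2b)\sqrt{t(t-1)}}.
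\]
Integrate the upper bound over $(1,x)$ and the lower bound over $(1,\infty)$.
\end{proof}

\subsection{Stability inequality (Theorem~\ref{thm:stab}(a))}
Write $\omega$ for $\omega_b(x)$, and note that $M\ge1$.

\paragraph{Time design.}
Here $|D|\le\epsilon$ on $[0,1]$, so let $x>1$. If $b=0$, apply Lemma~\ref{lem:conf}(a) to $D/2$. Now let $b>0$ and put $\eta\triangleq\epsilon/M<1$. We use a penalized form of Fekete's choice of nodes. Choose $N\ge1$ and $0\le t_1\le\dots\le t_N\le1$ to maximize
\[
\eta^{-N}\prod_{i<j}|\rho(t_i,t_j)|.
\]
Since $|\rho|\le1/(1+2b)$ on $[0,1]^2$, the maximum is attained, and the nodes are distinct. Moving $t_1$ to zero does not decrease any factor, so we take $t_1=0$.

Let $B(t)\triangleq\prod_i\rho(t,t_i)$ and $B_j(t)\triangleq\prod_{i\ne j}\rho(t,t_i)$. The objective cannot be increased by adding, deleting or moving a node. These three facts give, respectively,
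\[
\max_{[0,1]}|B|\le\eta,\qquad|B_j(t_j)|\ge\eta,\qquad\max_{[0,1]}|B_j|=|B_j(t_j)|.
\]
The middle inequality is trivial if $N=1$. It implies that $N\le1+\log(M/\epsilon)/\log(1+2b)$.

Using Lemma~\ref{lem:rat}, define $\sigma$ by
\[
L_\sigma(t)=\sum_{j=1}^N\frac{D(t_j)}{B_j(t_j)}\{1-\rho(t,t_j)\}B_j(t).
\]
Then $L_\sigma=D$ at the nodes. Each coefficient has modulus at most $\epsilon/\eta=M$, so $\|\sigma\|_b\le4MN^{3/2}(1+1/b)^{1/2}$. By Lemma~\ref{lem:conf}(a),
\[
|L_\sigma(x)|\le\epsilon\sum_j|B_j(t_j)|^{\omega-1}\le NM\eta^\omega,\qquad
\prod_{j=2}^N\rho(x,t_j)=\frac{B(x)}{\rho(x,0)}\le(1+2b)\eta^\omega.
\]
Substituting into (\ref{eq:transfer}) gives
\begin{equation}\label{eq:explicit}
|D(x)|\le11(1+2b)\Big(1+\frac1b\Big)^{1/2}\Big\{1+\frac{\log(M/\epsilon)}{\log(1+2b)}\Big\}^{3/2}\,\epsilon\,\Big(\frac M\epsilon\Big)^{1-\omega},
\end{equation}
which implies the claim.

\paragraph{Count design, $x\le1$ or $b=0$.}
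For $|1-t|<1$ we have $L_G(t)=\sum_kP_G(Y=k)(1-t)^k$. Summation by parts gives
\[
D(t)=-t\sum_{k\ge1}\{S_{G'}(k)-S_G(k)\}(1-t)^{k-1}.
\]
As $|S_{G'}-S_G|\le2\epsilon$, we obtain $|D(t)|\le2\epsilon|t|/(1-|1-t|)$. This settles the case $x\le1$ for every $b$.

For $b=0$ and $x>1$ we use the three-lines theorem, as do Polyanskiy and Wu (2019). With $s=1/t$ and $\re s>1/2$, we have $1-|1-t|\ge|t|^2(\re s-1/2)$. So $D(1/s)/(1+s)$ is bounded by $2\epsilon\ell$ on $\re s\ge1/2+1/\ell$, and by $2$ on $\re s>0$. Hence $|D(x)|\le4(\epsilon\ell)^\theta$, where
\[
\theta=\min\Big\{1,\frac{2/x}{1+2/\ell}\Big\}\ge\omega-\frac2\ell.
\]
It follows that $|D(x)|\le4e^2\ell\epsilon^\omega$.

\paragraph{Count design, $x>1$ and $b>0$.}
Constants here depend only on $b$ and $M$. Put $\beta\triangleq\sqrt{1+b}$. The mean of $\beta^{2Y}$ under $P_G$ is $L_G(-b)$, so $S_G(k)\le M\beta^{-2k}$. Therefore
\[
|S_{G'}(k)-S_G(k)|\le2\epsilon\sqrt M\beta^{-k}+\epsilon^2.
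\]
Let $d_k\triangleq P_{G'}(Y=k)-P_G(Y=k)$ and $k_0\triangleq\lceil\log(1/\epsilon)/\log\beta\rceil$. Then $|d_k|\le C\epsilon\beta^{-k}$ for $k<k_0$, and
\[
\sum_{k\ge k_0}|d_k|\le S_G(k_0)+S_{G'}(k_0)\le C\epsilon^2.
\]
Splitting the series $D(t)=\sum_kd_k(1-t)^k$ at $k_0$ gives $D=D_1+D_2$, where
\[
|D_1|\le C\ell\epsilon\ \text{ on }|t-1|\le\beta,\qquad|D_2|\le C\epsilon^2\ \text{ on }|t-1|\le1.
\]

Let $t_0\triangleq\beta\sqrt b-b\in(0,1/2)$, $\zeta(t)\triangleq\rho(t,t_0)$ and $r\triangleq\beta-\sqrt b\in(0,1)$. Direct calculation gives $\zeta(1\pm\beta)=\pm r$, $\zeta(0)=-r^2$ and $\zeta(1)=r^2$. Since $\zeta$ is a real M\"obius map, $\{|\zeta|\le r\}$ is the disc $|t-1|\le\beta$. Likewise $\{|\zeta|\le r^2\}$ is the disc with diameter $[0,1]$, which lies in $|t-1|\le1$. Also, (\ref{eq:omC}) reads $\omega=\min\{1,\log\zeta(x)/\log r\}$, so $0<\zeta(x)\le r^\omega$.

Expand $D/(1-\zeta)=\sum_ja_j\zeta^j$ near $t_0$. Choose $N\geq1$ with $r^N<\epsilon\le r^{N-1}$, so that $N\le C\ell$. Cauchy's estimate, applied separately to $D_1$ and $D_2$, gives
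\[
|a_j|\le C\ell\epsilon r^{-j}+C\epsilon^2r^{-2j}\le C\ell\epsilon r^{-j}\qquad(j<N).
\]
Define $\sigma$ by $L_\sigma=(1-\zeta)\sum_{j<N}a_j\zeta^j$. Then $D-L_\sigma$ vanishes to order $N$ at $t_0$, and $\|\sigma\|_b\le C\ell^{3/2}$ by Lemma~\ref{lem:rat}. Moreover,
\[
|L_\sigma(x)|\le C\ell\sum_{j<N}\epsilon r^{-j(1-\omega)}\le C\ell^2\epsilon^\omega,\qquad\zeta(x)^{N-1}\le(\epsilon/r)^\omega.
\]
Applying (\ref{eq:transfer}) with all $N$ nodes equal to $t_0$ completes the proof. \qed

\subsection{Sharpness (Theorem~\ref{thm:stab}(b))}
In the time design, if $G\ne\delta_0$, then $P_G$ has density at least $-\dot L_G(1)>0$ on $(0,1)$ and an atom of mass $L_G(1)>0$ at $1$. Therefore
\begin{equation}\label{eq:chiT}
\chi(G',G)\le C\sup_{(0,1]}(|D|+|\dot D|).
\end{equation}

Choose $b>b(G)$ with $\omega_b(x)<\min\{1,\omega_{b(G)}(x)+\delta\}$, and choose $z_0$ with $dG\ge e^{-bz}dz$ on $(z_0,\infty)$. In the time design, take $\psi_N$ and $\gamma$ from Lemma~\ref{lem:conf}(b). In the count design, take $\psi_N\triangleq\zeta^N$ and $\gamma\triangleq-\log r$, with $\zeta$ and $r$ as above. In both cases $|\psi_N|\le1$ on $\HH_b$ and $\psi_N(x)\ge\frac12e^{-N\gamma\omega_b(x)}$.

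The function $R(t)\triangleq t(t+b+1)^{-3}\psi_N(t)$ satisfies $|R(t)|\le C|t+b+1|^{-2}$ on $\HH_b$. Hence
\[
h(z)\triangleq\frac1{2\pi i}\int_{\re t=\tau}R(t)e^{tz}\,dt
\]
is real and does not depend on $\tau>-b$. It satisfies $|h(z)|\le Ce^{\tau z}$, uniformly in $N$ and $\tau$. Letting $\tau\to\infty$ shows that $h=0$ on $(-\infty,0)$, and letting $\tau\downarrow-b$ gives $|h(z)|\le Ce^{-bz}$. By Fourier inversion $h$ has Laplace transform $R$. In particular $\int h=R(0)=0$.

Put $dG'\triangleq dG\pm c_0h(z-z_0)\,dz$. For a small $c_0>0$ that does not depend on $N$, this is a probability measure with $G/2\le G'\le2G$ and the same atom at zero. We have $D(t)=\pm c_0e^{-z_0t}R(t)$, and so
\[
\pm D(x)\ge ce^{-N\gamma\omega_b(x)}.
\]

We claim that $\chi(G',G)\le CN^2e^{-N\gamma}$. In the time design this follows from (\ref{eq:chiT}). In the count design,
\[
P_G(Y=k)\ge\int_{z_0}^\infty e^{-(1+b)z}\frac{(z-z_0)^k}{k!}\,dz=c\beta^{-2k}.
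\]
By Parseval's identity on the circle $|t-1|=\beta$, where $|\psi_N|=e^{-N\gamma}$,
\[
\chi^2(G',G)\le C\sum_kd_k^2\beta^{2k}\le C\max_{|t-1|=\beta}|D(t)|^2\le Ce^{-2N\gamma}.
\]
Take the least $N$ with $CN^2e^{-N\gamma}\le\epsilon$. Then $e^{-N\gamma}\ge c\epsilon/\ell^2$, and so $\pm D(x)\ge c(\epsilon/\ell^2)^{\omega_b(x)}$. This exceeds $\epsilon^{\omega_{b(G)}(x)+\delta}$ for small $\epsilon$. \qed

\subsection{From risk curves to efficacy}
\begin{lemma}\label{lem:red}
Suppose that $\cP$ satisfies \ref{C1}.
\begin{enumerate}[label=(\alph*)]
\item For each $\eta>0$ there are $C,\tau>0$ with the following property. If $\max_w|\pi'_w-\pi_w|\le\tau$ and $\max_{a,w}d(S_{G_{a,w}},S_{G'_{a,w}})\le\tau$, then
\[
\phi_\mu-\Phi_\mu(\cP')\le C\Big\{\max_w|\pi'_w-\pi_w|+\max_{a,w}\sup_{0\le x\le\bar x_w+\eta}|F'_{a,w}(x)-F_{a,w}(x)|\Big\}.
\]
\item There is a $c>0$ with the following property. If $\cP'$ satisfies \ref{C1}, differs from $\cP$ only in $G_{a,w}$, and has
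\[
\Delta\triangleq(2a-1)\{F'_{a,w}(\bar x_w)-F_{a,w}(\bar x_w)\}>0,
\]
then $\phi_\mu-\Phi_\mu(\cP')\ge c\Delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Choose $0<x_-<x_+$ with $F_{0,w}(x_-)<\lambda_w$ and $F_{0,w}(x_+)>\upsilon_w$ for all $w$. On $[x_-,x_+]$, every $\dot F_{a,w}$ is bounded away from zero and infinity. By Theorem~\ref{thm:stab}(a) with $b=0$, $F'_{a,w}\to F_{a,w}$ as $\tau\to0$, uniformly on $[0,x_+]$ and uniformly in $\cP'$. So for small $\tau$, all coordinates of every $x'\in\cX_\mu(\cP')$ lie in $[x_-,x_+]$. If there is no such $x'$, the claim is trivial. Otherwise fix one and put
\[
E\triangleq\max_w|\pi'_w-\pi_w|+\max_{a,w}|F'_{a,w}(x'_w)-F_{a,w}(x'_w)|,
\]
which tends to zero uniformly with $\tau$.

The numbers $f'_w\triangleq F'_{0,w}(x'_w)$ lie in $[\lambda_w,\upsilon_w]$ and satisfy $|\sum_w\pi_wf'_w-\mu|\le KE$. By the strict inequalities in \ref{C1}, some convex combination $f$ of $f'$ with $\lambda$ or with $\upsilon$ satisfies $\sum_w\pi_wf_w=\mu$ and $\max_w|f_w-f'_w|\le CE$. The vector with coordinates $x_w\triangleq F_{0,w}^{-1}(f_w)$ then belongs to $\cX_\mu(\cP)$, and
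\[
\max_w|x_w-x'_w|\le CE,\qquad\sum_w\pi'_wF'_{1,w}(x'_w)\le V(x)+CE.
\]
Let $V^*$ be the maximum of $V$ on $\cX_\mu(\cP)$. By compactness there is a $c_\eta>0$ such that $V(x)\le V^*-c_\eta$ whenever some $x_w\ge\bar x_w+\eta/2$. If some $x'_w>\bar x_w+\eta$ and $\tau$ is small, then $V(x)+CE\le V^*$. If no $x'_w$ exceeds $\bar x_w+\eta$, then $E$ is at most the quantity in braces. Taking the supremum over $x'$ proves (a).

(b) Take a maximizer $x$ of $V$ with $x_w=\bar x_w$, and note that $\bar x_w>0$. If $a=1$, then $x\in\cX_\mu(\cP')$ and its objective value increases by $\pi_w\Delta$.

If $a=0$, then \ref{C1} for $\cP'$ gives an $x'_w>\bar x_w$ with $F'_{0,w}(x'_w)=F_{0,w}(\bar x_w)$. Since $ze^{-tz}\le1/t$, the slope of $F'_{0,w}$ beyond $\bar x_w$ is at most $1/\bar x_w$. Hence $x'_w\ge(1+\Delta)\bar x_w$. Replacing $x_w$ by $x'_w$ gives a member of $\cX_\mu(\cP')$. As $\Delta\le1$ and $F_{1,w}$ is concave, the objective increases by at least $\pi_w\bar x_w\dot F_{1,w}(2\bar x_w)\Delta$.
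\end{proof}

\subsection{Coverage, rate and optimality (Theorem~\ref{thm:main})}
\paragraph{Part (a).}
It suffices to show that $\cP\in\cC_n$ with probability at least $1-\alpha$. We check that each of the $3K$ constraints fails with probability at most $\alpha/(3K)$. For the proportions, and for the bands in the time design, this follows from the bound $2e^{-2m\epsilon^2}$ in the inequalities of Hoeffding and of Dvoretzky--Kiefer--Wolfowitz (Massart, 1990).

In the count design, write $\widehat S(k)=\widehat U(S_G(k))$, where $\widehat U$ is the empirical distribution function of $m$ uniform variables. Suppose that $\widehat U(u)=i/m$ and $\sqrt{i/m}>\sqrt u+\epsilon$ for some $u$. Then $\widehat U(u_i)\ge i/m$ at the fixed point $u_i\triangleq(\sqrt{i/m}-\epsilon)^2$. The Kullback--Leibler divergence between Bernoulli laws with means $p$ and $q$ is at least $(\sqrt p-\sqrt q)^2$, so Chernoff's bound gives this event probability at most $e^{-m\epsilon^2}$. There are at most $m$ possible values of $i$. Downward deviations are handled in the same way with $u_i=(\sqrt{i/m}+\epsilon)^2$. The total is $2me^{-m\epsilon^2}$, which equals $\alpha/(3K)$ at $\epsilon=\epsilon_1(m)$.

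\paragraph{Part (b).}
Suppose that $\cP\in\cC_n$. Every $\cP'\in\cC_n$ then satisfies $\max_w|\pi'_w-\pi_w|\le Cn^{-1/2}$ and $d(S_{G_{a,w}},S_{G'_{a,w}})\le\epsilon$. Here $\epsilon=Cn^{-1/2}$ in the time design and $\epsilon=C(\log n/n)^{1/2}$ in the count design.

The exponent is continuous and tends to one as $b\to\infty$, by (\ref{eq:omC}) or Lemma~\ref{lem:conf}(c). We can therefore choose $\eta>0$ and finite $b_{a,w}\geq0$ such that $L_{G_{a,w}}(-b_{a,w})<\infty$ and $\omega_{b_{a,w}}(\bar x_w+\eta)\ge\omega^*-\delta$ for all $a,w$. Theorem~\ref{thm:stab}(a) and Lemma~\ref{lem:red}(a) give
\[
\phi_\mu-\widehat\phi_\mu\le Cn^{-1/2}+C\ell^2\epsilon^{\omega^*-\delta},
\]
which is at most $n^{-\omega^*/2+\delta}$ for large $n$.

\paragraph{Part (c).}
Suppose that $\cP'$, which may depend on $n$, is obtained from $\cP$ by replacing one $G=G_{a,w}$ by $G'$. The total variation distance between the two laws of the data is at most $[\exp\{Cn\chi^2(G',G)\}-1]^{1/2}$. For an honest $\widetilde\phi$, Lemma~\ref{lem:red}(b) therefore gives
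\begin{equation}\label{eq:twopoint}
\Pr\nolimits_\cP\{\phi_\mu-\widetilde\phi\ge c\Delta\}\ge1-\alpha-o(1)-[\exp\{Cn\chi^2(G',G)\}-1]^{1/2}.
\end{equation}
Put $\epsilon\triangleq n^{-1/2}/\log n$. If $\omega^*<1$, take $(a,w)$ from \ref{C2}, and take $G'$ from Theorem~\ref{thm:stab}(b) at $x=\bar x_w$, with the sign that makes $\Delta$ positive. Then $\Delta\ge\epsilon^{\omega^*+\delta}$ and $n\chi^2(G',G)\to0$. Also $\cP'$ satisfies \ref{C1} and lies in the restricted class. This proves both claims.

If $\omega^*=1$, take $a=1$, any $w$, and $G'\triangleq(1-\epsilon)G+\epsilon\delta_{z_1}$, where $e^{-\bar x_wz_1}<L_G(\bar x_w)$. Then $\Delta=c\epsilon$ and $\chi(G',G)=\epsilon\chi(\delta_{z_1},G)$. The last factor is finite in the time design by (\ref{eq:chiT}). It is finite in the count design because $G\ne\delta_0$ implies $P_G(Y=k)\ge cz_-^k/k!$ for some $z_->0$. Again (\ref{eq:twopoint}) gives the result. \qed

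\subsection{Bounded susceptibilities (Theorem~\ref{thm:bdd})}
As above, the upper bounds follow from Lemma~\ref{lem:red}(a) on the event $\cP\in\cC_n$, with $\epsilon=Cn^{-1/2}$. The lower bounds follow from (\ref{eq:twopoint}), with the sign of the perturbation chosen so that $\Delta>0$.

\paragraph{Part (a), upper bound.}
Let all the supports lie in $[0,\bar z]$. Apply (\ref{eq:explicit}) with $b=\ell/\log\ell$ and $M=e^{b\bar z}$. The prefactor is at most a power of $\ell$. Also $\log(M/\epsilon)\sim\ell\sim\frac12\log n$ and $\log(2b+2)\sim\log\log n$. By Lemma~\ref{lem:conf}(c), uniformly over $x\le\bar x+\eta$,
\[
|D(x)|\le n^{-1/2}\exp\Big[\big\{\tfrac12\arcosh(2\bar x+2\eta-1)+o(1)\big\}\frac{\log n}{\log\log n}\Big].
\]
Now take $\eta$ small.

\paragraph{Part (a), lower bound.}
Suppose that $dG\ge c\,dz$ on $[z_0,z_1]$. Let $\psi$ be the density of $z_0$ plus a sum of $N+2$ independent uniform variables on $[0,(z_1-z_0)/(N+2)]$. Each differentiation replaces one uniform factor by a signed measure of total variation at most $CN$. Hence the derivatives of $\psi$ of order at most $N+1$ are bounded by $(CN)^{N+2}$.

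Put $p(t)\triangleq tT_N(2t-1)$. The absolute values of its coefficients sum to $T_N(3)\le6^N$. The function $h\triangleq p(d/dz)\psi$ is supported on $[z_0,z_1]$, is bounded by $(CN)^{N+2}$, and has Laplace transform $pL_\psi$. In particular $\int h=0$. So $dG'\triangleq dG\pm a_Nh\,dz$ is a probability measure, where $a_N\triangleq(C_0N)^{-N-2}$ and $C_0$ is a large constant. By (\ref{eq:chiT}) and the identity $T_N(2\bar x-1)=\cosh(2N\kappa^*)$,
\[
\chi(G',G)\le CN^2a_N,\qquad|D(\bar x)|\ge ca_Ne^{2N\kappa^*}.
\]
Take the least $N$ with $N^3a_N\le n^{-1/2}$. Then $N\sim\log n/(2\log\log n)$ and $n\chi^2(G',G)\to0$. Since $a_N/a_{N-1}\ge c/N$, we also have $a_N\ge cn^{-1/2}N^{-4}$. Thus $\Delta\ge r_n(\kappa^*-o(1))$.

\paragraph{Part (b), finite support.}
In strata with $\bar x_w<1$, we have $|D|\le\epsilon$ on $[0,\bar x_w+\eta]$ for small $\eta$. In the other strata, let $G$ have $m$ positive atoms. Apply Lemma~\ref{lem:herm} with $\cZ$ equal to the support of $G$ and with fixed distinct nodes in $[0,1]$, once for $N=2m+1$ and once for $N=2m+2$. For $1<x\le\bar x_w+\eta$ this gives
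\[
(-1)^ND(x)\ge(-1)^N\int v\,d(G'-G)\ge-C\epsilon.
\]
Both parities occur, so $|D(x)|\le C\epsilon$.

\paragraph{Part (b), infinite support.}
We follow the argument of van der Vaart (1991). Let $G=G_{a,w}$ have infinite support, with $x=\bar x_w>1$. Let $\nu$ be Lebesgue measure on $[0,1)$ plus $\delta_1$. Given $Z=z$, the outcome has $\nu$-density $k(t,z)=ze^{-tz}$ for $t<1$ and $k(1,z)=e^{-z}$. For bounded $h$ with $\int h\,dG=0$, put $(\mathcal Kh)(t)\triangleq\int k(t,z)h(z)\,dG(z)$.

Suppose that $|\int e^{-xz}h\,dG|\le C\|\mathcal Kh\|_{L^2(\nu)}$ for all such $h$. By the Riesz representation theorem and Fubini's theorem, there are a $g\in L^2(\nu)$ and a constant $g_0$ with
\[
e^{-xz}=g_0+\int g(t)k(t,z)\,d\nu(t)
\]
for $G$-almost every $z$, and hence on the support of $G$. Both sides are entire functions, and the support has a finite accumulation point. So the identity holds for all $z$. As $z\to-\infty$, the right side is $O(|z|e^{|z|})$ and the left side is $e^{x|z|}$, which is a contradiction.

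Hence for every $Q$ there is such an $h$ with $\|\mathcal Kh\|_{L^2(\nu)}\le1/Q$ and $\int e^{-xz}h\,dG\ge Q$. For large $n$, put $dG'\triangleq(1\pm n^{-1/2}h)\,dG$. Then $\cP'$ satisfies \ref{C1} and $\Delta\ge Qn^{-1/2}$. The $\nu$-density of $P_G$ is bounded below, so $n\chi^2(G',G)\le C/Q^2$. Let $n\to\infty$ and then $Q\to\infty$ in (\ref{eq:twopoint}). \qed

\section{Extension to an unknown time profile of exposure}\label{app:ext}
Suppose that first infections are recorded only in calendar time. We then observe $\Lambda_w^{-1}(Y)$, where $\Lambda_w$ is an unknown increasing bijection of $[0,1]$. Its survival function is $L_{G_{a,w}}\circ\Lambda_w$. Coverage is now required for every choice of the profiles $\Lambda_w$.

\begin{proposition}\label{prop:clock}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Restrict $\cM$ to laws for which each $G_{0,w}$ is a point mass. Let $\cC_n$ consist of those $\cP'$ in this submodel that satisfy the constraints of Section~\ref{sec:est} for some profiles $\Lambda'_w$. Then Theorem~\ref{thm:main} holds in the submodel, provided in part (b) that each true $G_{1,w}$ has a finite mean.
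\item In the unrestricted model, suppose that $K=1$, that \ref{C1} holds, that the true $\Lambda$ is absolutely continuous, and that $\mu>F_0(1)$. At any sample size, a bound $\widetilde\phi$ with coverage at least $1-\alpha$ throughout the model satisfies $\Pr\{\widetilde\phi\le1-1/\mu\}\ge1-\alpha$ at the true law.
\end{enumerate}
\end{proposition}
The value $1-1/\mu$ corresponds to infection of every vaccinated person, so part (b) rules out useful honest bounds.

\begin{proof}
(a) The coverage argument is unchanged. Suppose that the truth satisfies the constraints, let $\cP'\in\cC_n$, and fix a stratum. With $G_0=\delta_z$ and $G'_0=\delta_{z'}$, we have $z>0$ and
\[
\sup_{s\in[0,1]}|e^{-z'\Lambda'(s)}-e^{-z\Lambda(s)}|\le Cn^{-1/2}.
\]
Hence $|z'\Lambda'-z\Lambda|\le Cn^{-1/2}$ for large $n$. Taking $s=1$ gives $|z'-z|\le Cn^{-1/2}$, and then $|\Lambda'-\Lambda|\le Cn^{-1/2}$. Each $L_{G_a}$ is Lipschitz, so $|L_{G'_a}\circ\Lambda'-L_{G_a}\circ\Lambda'|\le Cn^{-1/2}$. Since $\Lambda'$ is onto, $d(S_{G_a},S_{G'_a})\le Cn^{-1/2}$, and the proof of Theorem~\ref{thm:main}(b) applies.

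Because $b(G_{0,w})=\infty$, the proof of Theorem~\ref{thm:main}(c) perturbs only a vaccine arm. It therefore stays in the submodel, and we keep the profiles fixed.

(b) Let $U_0$ and $U_1$ have densities that agree on $(0,1)$ with those of the true calendar infection times in the two arms. Spread the remaining mass uniformly over $(3,4)$ for $U_0$ and over $(1,2)$ for $U_1$. Consider the law with $Z(a)=U_a^{-m}$ and profile $s\mapsto s^m$. Its risk at exposure $s^m$ is $\Pr\{U_aE^{1/m}\le s\}$, where $E$ is an independent standard exponential variable.

As $m\to\infty$, the law of $U_aE^{1/m}$ tends to that of $U_a$ in total variation, by continuity of translation in $L^1$ on the logarithmic scale. So the law of the data tends to the true law in total variation. At exposure $(5/2)^m$, the unvaccinated risk tends to $F_0(1)<\mu$ and the vaccinated risk tends to one. The bridging parameter therefore tends to $1-1/\mu$. Coverage at these laws gives $\Pr\{\widetilde\phi\le1-1/\mu+\delta\}\ge1-\alpha$ at the true law for every $\delta>0$. Let $\delta\downarrow0$.
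\end{proof}

\end{document}
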